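# Low-Rank Matrix Estimation from Bandit Logs: When the Empirical Covariance Can Replace the Population Covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

LowPopArt (Jang, Zhang and Jun, 2024) estimates a rank-$r$ matrix to operator-norm error $\tilde O(\sigma\sqrt{B(Q)/n})$, where $Q$ is the known population covariance of i.i.d. measurements. A bandit log has no such $Q$, but $B$ can be evaluated on the Gram matrix of any stretch of the log. We ask when these observed values still bound the error. Call an interval of rounds a *sweep* if its Gram matrix $V$ has $B(V)\le b$. For $d\times d$ matrices and logs in which an unknown, fully adaptive policy makes $k$ disjoint sweeps, we show that the minimax error is
$$\sigma\sqrt{\frac bk}\left(1+\frac{rd}{\sqrt{k+rd}}\right)$$
up to logarithmic factors. The first factor is the LowPopArt rate. Adaptivity therefore costs $\sqrt{rd}$ for up to $rd$ sweeps, and stops costing anything at $(rd)^2$ sweeps, the square of the number of parameters. Ordinary least squares can lose a factor $d$ for any number of sweeps. We also give a polynomial-time estimator that reaches the LowPopArt rate with more sweeps.

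## 1 Introduction and related work

Recommender systems and drug screens record which pairs were tried and what was observed. The interaction matrix behind these records is often of low rank. The records are rarely independent, because each trial was chosen in response to earlier results, and the rule that chose it may be unavailable to the analyst.

We consider low-rank trace regression on such a log. The data are $(X_t,Y_t)_{t\le n}$ with $Y_t=\langle\Theta^*,X_t\rangle+\eta_t$, where $\Theta^*\in\mathbb R^{d_1\times d_2}$ has rank at most $r$. We write $d=\max(d_1,d_2)$.

Jang et al. (2024) introduced a functional $B(Q)$ that measures how well a design with covariance $Q$ determines $\Theta^*$ in operator norm. Their estimator LowPopArt needs i.i.d. measurements and takes $Q$ as input. Its extension to generalized linear models (Lee et al., 2026) also samples from a known design in each of its two stages. A log supplies only Gram matrices, which leads to our first question:

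> *When do the values of $B$ observed on a log bound the estimation error, if an unknown adaptive policy produced the log?*

One observation is not enough. Confidence sets for adaptive data (Abbasi-Yadkori et al., 2011; Russo and Van Roy, 2013; Lu et al., 2021) lose the square root of the number of parameters, here $\sqrt{rd}$. Adaptivity is known to have a real cost when error is measured against the final Gram matrix (Khamaru et al., 2021; Lattimore, 2023). A long log, however, may cover all directions many times, in a different way each time. This gives the second question:

> *Does repeated coverage remove the cost of adaptivity, and how many repetitions does it take?*

We answer both under the following assumptions.

**Assumption 1 (adaptive log).** For some filtration $(\mathcal F_t)$, the arm $X_t$ is $\mathcal F_{t-1}$-measurable with $\|X_t\|_{\rm op}\le1$. The noise $\eta_t$ is $\mathcal F_t$-measurable, and $\mathbb E[e^{\lambda\eta_t}\mid\mathcal F_{t-1}]\le e^{\lambda^2\sigma^2/2}$ for all $\lambda$. The policy may be randomized, and the estimator does not know it.

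**Assumption 2 (bounded parameter).** $\operatorname{rank}\Theta^*\le r$ and $\|\Theta^*\|_*\le S_*$.

Suppose the log contains $k$ disjoint intervals whose Gram matrices satisfy $B\le b$. An interval of length $n/k$ with empirical covariance $Q$ has $B=kB(Q)/n$, so $\sigma\sqrt{b/k}$ is the LowPopArt rate. Our contributions are as follows.

**First,** we give an estimator, SweepArt, with error $\tilde O\big(\sigma\sqrt b\,(k^{-1/2}+rd/k)\big)$ (Theorem 3.2). The $k$ Gram matrices need not be related to each other or well conditioned, and the policy may be deterministic.

**Second,** a polynomial-time version attains $\tilde O(\sigma\sqrt{b/k})$ once $k\ge\tilde\Omega(r^2\bar B)$, where $\bar B=nb/k$ (Theorem 3.3).

**Finally,** we prove a matching lower bound for every $k$ (Theorem 5.1). To our knowledge, the resulting rate is new even for linear regression, which is the case $d_2=r=1$ with $B(V)=\operatorname{tr}V^{-1}$.

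| | Data | Error ÷ LowPopArt rate | Limitation |
|---|---|---|---|
| LowPopArt | i.i.d. | $1$ | Needs $Q$ |
| Low-rank least squares | Adaptive | $\sqrt{rd}$ | Exhaustive search |
| SweepArt (Theorem 3.2) | Adaptive | $1+rd/\sqrt{k+rd}$ | Exhaustive search |
| SweepArt (Theorem 3.3) | Adaptive | $1$ | $k\gtrsim r^2\bar B$ |
| Lower bound (Theorem 5.1) | Adaptive | $1+rd/\sqrt{k+rd}$ | Polynomially long sweeps |

*Table 1. Operator-norm guarantees, without logarithmic factors.*

## 2 Preliminaries

**Basic notations.** Let $D=d_1+d_2$ and $\Lambda=4+\ln D$. An unmarked $\|\cdot\|$ is the operator norm, $\mathbb S^q$ is the space of symmetric $q\times q$ matrices, and $c,C$ are absolute constants. The dilation of $A$ is
$$\mathcal H(A)=\begin{pmatrix}0&A\\A^\top&0\end{pmatrix}\in\mathbb S^D,$$
and $M_{\sf ht}$ is the upper right $d_1\times d_2$ block of $M$. We write $[A]_r$ for the rank-$r$ truncated SVD, so that $\|[A]_r-\Theta^*\|\le2\|A-\Theta^*\|$.

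For a set of rounds $I$, let
$$V_I=\sum_{t\in I}\operatorname{vec}(X_t)\operatorname{vec}(X_t)^\top,\qquad \|\Delta\|_I^2=\sum_{t\in I}\langle X_t,\Delta\rangle^2 .$$

**The functional $B$.** Index $V^{-1}$ by pairs of matrix positions. Following Jang et al. (2024),
$$B(V)=\max\Big\{\Big\|\Big[\sum_j(V^{-1})_{(i,j),(i',j)}\Big]_{i,i'}\Big\|,\ \Big\|\Big[\sum_i(V^{-1})_{(i,j),(i,j')}\Big]_{j,j'}\Big\|\Big\},$$
with $B(V)=\infty$ for singular $V$. It is decreasing in $V$, homogeneous of degree $-1$, and at most $\operatorname{tr}V^{-1}$.

**Definition 2.1.** An interval $I\subseteq[n]$ is a *$b$-sweep* if $B(V_I)\le b$. We denote by $\mathcal E_{k,b}$ the event that the log contains $k$ disjoint $b$-sweeps.

This is a form of persistent excitation, measured by $B$. It can be checked on the log: by monotonicity, closing each interval as soon as $B\le b$ finds the largest number of sweeps.

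**Matrix inequalities.** We use three standard facts about symmetric matrices.

- Cauchy–Schwarz: $\|\sum_tA_t\otimes C_t\|\le\|\sum_tA_t^2\|^{1/2}\|\sum_tC_t^2\|^{1/2}$.
- Golden–Thompson: $\operatorname{tr}e^{A+C}\le\operatorname{tr}(e^Ae^C)$.
- Lieb's inequality (Tropp, 2012, Corollary 3.3): for fixed $A$ and random $Z$, $\mathbb E\operatorname{tr}e^{A+Z}\le\operatorname{tr}\exp(A+\log\mathbb Ee^Z)$.

A *test* is a linear map $\tau:\mathbb R^{d_1\times d_2}\to\mathbb S^q$. Put $J_\tau=b^{-1/2}\sum_E\mathcal H(E)\otimes\tau(E)$, where $E$ runs over the matrix units $e_ie_j^\top$.

**Lemma 2.2.** For every $b$-sweep $I$ there are $M_t^*\in\mathbb S^D$, $t\in I$, such that
$$\Big\|\sum_{t\in I}(M^*_t)^2\Big\|\le1,\qquad \sum_{t\in I}M_t^*\otimes\tau(X_t)=J_\tau\quad\text{for every test }\tau.$$
Moreover, $\|\Delta\|^2\le b\|\Delta\|_I^2$ for all $\Delta$.

## 3 SweepArt: A low-rank matrix estimator for adaptive logs

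Like LowPopArt, our estimator adds weighted residuals to a pilot estimate and then truncates the spectrum. The weights $M_t^*$ would cancel the pilot's error exactly. But they depend on later arms of the sweep, and hence on the noise they multiply.

Algorithm 1 chooses $M_t$ from $X_1,\dots,X_t$ alone. It records the resulting imbalance on a finite family of tests and corrects it in later sweeps. Algorithm 2 limits the variance that one sweep can add.

> **Algorithm 1: SweepArt weights**
>
> **Input:** $b$, $k$, and a finite family $\mathcal T$ of tests into $\mathbb S^q$ with $0\in\mathcal T=-\mathcal T$.
>
> Set $\ell=\ln(qD|\mathcal T|)$, $\kappa=\ell/k$, and $S_0(\tau)=0\in\mathbb S^{Dq}$. For $j=1,\dots,k$:
>
> **Step 1.** Set $\Phi_{j-1}=\sum_\tau\operatorname{tr}e^{S_{j-1}(\tau)}$, $P=(\kappa/D)\,\mathrm{Id}_D$, and $I_j=\emptyset$.
>
> **Step 2.** Repeat the following until $I_j$ is a $b$-sweep. Add the next round $t$ to $I_j$. Put $\tau_t=\tau(X_t)$ if $\sum_{s\in I_j}\|\tau(X_s)\|^2\le\frac14$, and $\tau_t=0$ otherwise. Define $Z_t\in\mathbb S^D$ by
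> $$\langle M,Z_t\rangle=\frac1{\Lambda\Phi_{j-1}}\sum_\tau\operatorname{tr}\big(e^{S_{j-1}(\tau)}(M\otimes\tau_t)\big)\quad\text{for all }M\in\mathbb S^D.$$
> Set $M_t=\mathsf{Spend}(Z_t)$, which also updates $P$.
>
> **Step 3.** Set $w_j=\mathbf 1\{\operatorname{tr}P<4\kappa\}$ and
> $$S_j(\tau)=S_{j-1}(\tau)+\frac1\Lambda\Big(w_jJ_\tau-\sum_{t\in I_j}M_t\otimes\tau(X_t)\Big)-5\sum_{t\in I_j}\|\tau(X_t)\|^2\,\mathrm{Id}.$$
>
> **Return** $(M_t)$ and $W=\sum_jw_j$. Stop early if the log ends. Rounds after the $k$-th sweep get $M_t=0$.

> **Algorithm 2: $\mathsf{Spend}(Z)$**
>
> Set $M=0$ and $f=1$. While $f>0$ and $\operatorname{tr}P<4\kappa$:
>
> 1. Solve $PN+NP=2Z$ for $N\in\mathbb S^D$, and put $\alpha=\min\{f,\|N\|^{-2}\}$.
> 2. Update $M\leftarrow M+\alpha N$, $\ P\leftarrow P+\alpha P^{1/2}N^2P^{1/2}$, and $f\leftarrow f-\alpha$.
>
> **Return** $M$.

The weights define the correction map
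$$F(\Theta)=\Big[\Theta+\frac{\sqrt b}W\sum_t(M_t)_{\sf ht}\big(Y_t-\langle\Theta,X_t\rangle\big)\Big]_r .$$

**Analysis of Algorithm 1.** The first guarantee is deterministic. Proofs for this section are in Appendix B.

**Theorem 3.1.** Each $M_t$ depends only on $X_1,\dots,X_t$, and $\|\sum_tM_t^2\|\le k\Lambda^2$. On $\mathcal E_{k,b}$ we have $W\ge k/2$, and every $\tau\in\mathcal T$ satisfies
$$\Big\|WJ_\tau-\sum_tM_t\otimes\tau(X_t)\Big\|\le\Lambda\Big(\frac32\ell+5\sum_t\|\tau(X_t)\|^2\Big).\tag{1}$$

For the optimal rate, let $\mathcal N$ be a $\sigma/\sqrt n$-net, in nuclear norm, of the matrices allowed by Assumption 2. Write $\Theta=UV^\top$ with $\|U\|_F,\|V\|_F\le\sqrt{S_*}$ and cover the two factors. This gives a net with $|\mathcal N|\le(1+4S_*\sqrt n/\sigma)^{rD}$. Put
$$m=rD\ln(1+4S_*\sqrt n/\sigma)+\ln(4D/\delta)=\tilde O(rd).$$

**Theorem 3.2.** Let $\Theta_0$ minimize $\sum_t(Y_t-\langle\Theta,X_t\rangle)^2$ over $\mathcal N$. Run Algorithm 1 with the scalar tests $X\mapsto\langle X,\Delta\rangle/\sigma$, $\Delta\in\mathcal N-\mathcal N$, and put $\hat\Theta=F(\Theta_0)$. Under Assumptions 1 and 2, with probability at least $1-\delta$, either $\mathcal E_{k,b}$ fails or
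$$\|\Theta_0-\Theta^*\|\le5\sigma\sqrt{\frac{bm}k},\qquad
\|\hat\Theta-\Theta^*\|\le C\Lambda\sigma\sqrt b\left(\sqrt{\frac{\ln(4D/\delta)}k}+\frac mk\right).$$

The bound on $\Theta_0$ is the standard one, and the bound on $\hat\Theta$ is new. Returning $\Theta_0$ for $k\le m$ and $\hat\Theta$ otherwise gives the rate in the abstract. Both have rank at most $r$, so their Frobenius and nuclear errors are at most $\sqrt{2r}$ and $2r$ times their operator-norm errors.

*Remark 1.* The pair $(k,b)$ is fixed in advance. It can instead be chosen from a finite grid after seeing the log, by dividing $\delta$ by the size of the grid.

For an efficient estimator, one matrix-valued test replaces the net.

**Theorem 3.3.** Run Algorithm 1 with $\mathcal T=\{0,\pm\sqrt{\ell/n}\,\mathcal H\}$, where $\ell=\ln(3D^2)$. Suppose that Assumptions 1 and 2 hold and that $k\ge22000\,\Lambda^3r^2\bar B$, where $\bar B=nb/k$. Put
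$$\nu=2\Lambda\sigma\sqrt{2b\ln(4D/\delta)/k}.$$
Let $\hat\Theta$ be the result of applying $F$ to the zero matrix $\lceil\log_2(1+S_*/\nu)\rceil$ times. With probability at least $1-\delta$, either $\mathcal E_{k,b}$ fails or
$$\|\hat\Theta-\Theta^*\|\le5\nu=\tilde O\big(\sigma\sqrt{\bar B/n}\big).$$
Computing the weights takes $O(n+Dk)$ products, inversions and eigendecompositions of matrices of size at most $D^2$.

On $\mathcal E_{k,b}$ we always have $\bar B\ge d^2$, by Lemma 3.6 of Jang et al. (2024). So Theorem 3.3 needs about $\bar B/d^2$ times as many sweeps as Theorem 3.2.

**Comparison with least squares.** Substituting the empirical covariance for $Q$ in the one-sample estimators of LowPopArt, and averaging them, gives ordinary least squares. Repetition does not repair this estimator.

**Proposition 3.4.** Let $d_1=d_2=d\ge2$, let $k$ be even, and let $n$ be large enough. There is a policy for which $\mathcal E_{k,b}$ always holds and, with $\Theta^*=0$ and Gaussian noise,
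$$\mathbb E\|\hat\Theta_{\rm OLS}\|\ge\frac d{10}\,\sigma\sqrt{b/k}.$$

**Main novelty compared to LowPopArt.** LowPopArt's one-sample estimators are unbiased because $Q$ is known. Here the past says nothing about the next Gram matrix, so each sweep leaves an imbalance. Inequality (1) says that these imbalances do not accumulate: its right side depends on the energy of the test and not on $k$. The pilot's error has energy $\tilde O(rd)$, and division by $W\ge k/2$ gives the term $rd/k$.

A second difficulty is that $B$ constrains row and column variance at once. Algorithm 2 meets both constraints online and loses only a logarithmic factor.

## 4 Low-rank bandit algorithms

If $\hat\Theta$ has rank at most $r$, its greedy arm in any arm set inside the operator-norm unit ball is suboptimal by at most
$$2\|\hat\Theta-\Theta^*\|_*\le4r\|\hat\Theta-\Theta^*\|.\tag{2}$$
Theorems 3.2 and 3.3 therefore bound the simple regret of an arm recommended from another algorithm's log.

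They also apply to a greedy learner facing compact arm sets chosen by an adaptive adversary. Fix $b$ and a length $L$, and put $\bar B=bL$ and $k_0=\lceil22000\Lambda^3r^2\bar B\rceil$. Play arbitrarily for $k_0L$ rounds. For $k=k_0,2k_0,4k_0,\dots$, compute the estimator of Theorem 3.3 from the first $kL$ rounds, and play greedily until round $2kL$.

**Corollary 4.1.** Under Assumptions 1 and 2, the following holds with probability at least $1-\delta$. If each interval $((j-1)L,jL]\subseteq[T]$ is a $b$-sweep, then
$$\mathsf{Reg}(T)\le2S_*k_0L+\tilde O\big(\sigma r\sqrt{\bar BT}\big).$$

This bound does not involve the smallest singular value of $\Theta^*$. Unlike the regret bounds of Jang et al. (2024), it assumes that the arms played provide the coverage.

## 5 Lower bound

**Theorem 5.1.** Let $d\ge3$, $1\le r\le\min(d_1,d_2)$, $k\ge1$ and $b,\sigma>0$. Suppose that $S_*\ge\sigma d\sqrt b$ and $n\ge Ckd^{10}(1+1/b)$. For every estimator there are a policy and a matrix $\Theta^*$ satisfying Assumptions 1 and 2, with $N(0,\sigma^2)$ noise, such that
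$$\mathbb P\left(\mathcal E_{k,b}\text{ holds and }\|\hat\Theta-\Theta^*\|\ge c\,\sigma\sqrt{\frac bk}\Big(1+\frac{rd}{\sqrt{k+rd}}\Big)\right)\ge\frac13 .$$

Theorem 3.2 depends only logarithmically on $n$ and $S_*$, so the two bounds match up to logarithmic factors.

The proof hides the sign of one entry $\pm\beta$ behind a pair of nuisance entries. The two hypotheses give that pair different posterior means. In each block of rounds, the policy first measures the pair perpendicular to this difference. Its next choice of arm then moves the difference by a step of size about $\beta$, just enough to cancel the hidden entry in that arm's response.

After $h$ blocks the posterior variance is of order $1/h$, and the steps have used $h\beta^2$ of it. So one pair hides $\beta\asymp1/h$ for $h$ blocks. With about $rd/2$ pairs available, we can take $h\asymp1+k/(rd)$.

**Comparison with prior work.** Khamaru et al. (2021) and Lattimore (2023) prove lower bounds in terms of the final Gram matrix, which corresponds to a single sweep. Theorem 5.1 shows that a loss persists even when the sweeps far outnumber the parameters. It uses the fact that the policy is hidden from the estimator.

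## 6 Conclusion

We have determined, up to logarithmic factors, the error that observed values of $B$ certify under arbitrary unknown adaptivity. In the worst case, about $(rd)^2$ sweeps are necessary and sufficient for the LowPopArt rate.

Three questions remain open. The optimal estimator uses exhaustive search, and we do not know whether its rate is attainable in polynomial time. The lower bound uses polynomially long sweeps, so fewer may suffice when $\bar B$ is close to $d^2$. Fewer may also suffice when the policy is disclosed.

# Appendix

## A Additional related work

**Online debiasing.** Correcting a pilot with predictable weights is due to Deshpande et al. (2018). Khamaru et al. (2021) and Ying et al. (2023) obtain asymptotic normality in fixed dimension under conditions on the weights. Deshpande et al. (2019) treat sparse models with batched or autoregressive designs. Lin et al. (2023) show that adaptivity can inflate one coordinate of least squares by the square root of the dimension. Proposition 3.4 is an instance of that effect.

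**Techniques.** The potential in Algorithm 1 combines matrix multiplicative weights (Tsuda et al., 2005) with a second-order penalty (Cesa-Bianchi et al., 2007). Playing against a family of tests follows defensive forecasting (Vovk et al., 2005).

Algorithm 2 uses monotone matrix prices, as in online allocation over the semidefinite cone (Eghbali et al., 2018). It was suggested by the noncommutative Doob inequality (Junge, 2002). An inequality related to Lemma B.1(b) appears in the analysis of adaptive optimizers (Xie et al., 2025). Juditsky et al. (2012) use Kronecker products to obtain verifiable conditions for nuclear norm recovery.

## B Proofs of Sections 2–4

### B.1 Proof of Lemma 2.2

Define $H_t$ by $\operatorname{vec}H_t=V_I^{-1}\operatorname{vec}X_t$, and put $M_t^*=\mathcal H(H_t)/\sqrt b$.

We have $\sum_t\operatorname{vec}(H_t)\operatorname{vec}(H_t)^\top=V_I^{-1}$. Hence $\sum_tH_tH_t^\top$ and $\sum_tH_t^\top H_t$ are the two matrices in the definition of $B(V_I)$, which gives the first claim. The second follows from $\sum_t\operatorname{vec}(H_t)\operatorname{vec}(X_t)^\top=\mathrm{Id}$ and bilinearity. For the last, apply Cauchy–Schwarz with $\tau=\langle\cdot,\Delta\rangle$, for which $J_\tau=\mathcal H(\Delta)/\sqrt b$. ∎

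### B.2 Analysis of Algorithm 2

**Lemma B.1.** Start from $P=(\kappa/D)\mathrm{Id}$ and let $M_t=\mathsf{Spend}(Z_t)$ for any finite sequence $Z_t\in\mathbb S^D$. Let $P_{\rm end}$ be the final value of $P$, and put $G=\sum_t\langle M_t,Z_t\rangle$.

(a) $G=\operatorname{tr}P_{\rm end}-\kappa$. If $G<3\kappa$, then $\sum_t\langle M_t^*,Z_t\rangle\le G+\kappa/2$ for all symmetric $M_t^*$ with $\|\sum_t(M_t^*)^2\|\le1$.

(b) $\|\sum_tM_t^2\|^{1/2}\le\Lambda-1$.

(c) The number of loop iterations exceeds the number of calls by at most $3D$.

*Proof.* Number all iterations by $i$. Iteration $i$ belongs to call $t(i)$ and changes $P_{i-1}$ to $P_i=P_{i-1}+\Gamma_i$. Since $\alpha_i\|N_i\|^2\le1$, we have $0\preceq\Gamma_i\preceq P_{i-1}$. In particular, $\operatorname{tr}P_{\rm end}\le8\kappa$.

(a) For symmetric $M$ we have $\langle M,Z_{t(i)}\rangle=\operatorname{tr}(MP_{i-1}N_i)$. Hence
$$G=\sum_i\alpha_i\operatorname{tr}(P_{i-1}N_i^2)=\sum_i\operatorname{tr}\Gamma_i=\operatorname{tr}P_{\rm end}-\kappa.$$
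If $G<3\kappa$, then every call ends with $f=0$, so its steps $\alpha_i$ sum to one. Using $P_{i-1}\preceq P_{\rm end}$,
$$\sum_t\langle M_t^*,Z_t\rangle\le\frac12\sum_i\alpha_i\operatorname{tr}\Big(P_{i-1}\big((M^*_{t(i)})^2+N_i^2\big)\Big)\le\frac{\operatorname{tr}P_{\rm end}+G}2=G+\frac\kappa2.$$

(b) The steps within a call sum to at most one. So for every unit vector $x$,
$$\sum_t|M_tx|^2\le\sum_i\alpha_i|N_ix|^2=\sum_i|\Gamma_i^{1/2}P_{i-1}^{-1/2}x|^2 .$$
Fix $s>0$ and put $A_i=P_i+s\,\mathrm{Id}$. The matrix $A_{i-1}^{-1/2}\Gamma_iA_{i-1}^{-1/2}$ has spectrum in $[0,1]$, where $y\le2(1-\frac1{1+y})$. Therefore
$$A_{i-1}^{-1}\Gamma_iA_{i-1}^{-1}\preceq2(A_{i-1}^{-1}-A_i^{-1}).$$
With $u=\kappa/D$ and $v=8\kappa$, telescoping gives
$$\sum_i|\Gamma_i^{1/2}A_{i-1}^{-1}x|^2\le\frac2{u+s}-\frac2{v+s}\le\frac{2v}{(u+s)(v+s)}.$$
Now use $P^{-1/2}=\frac1\pi\int_0^\infty(P+s\,\mathrm{Id})^{-1}s^{-1/2}\,ds$ and Minkowski's inequality:
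$$\Big(\sum_t|M_tx|^2\Big)^{1/2}\le\frac{\sqrt2}\pi\int_0^\infty\sqrt{\frac v{s(u+s)(v+s)}}\,ds\le\frac{\sqrt2}\pi\Big(4+\ln\frac vu\Big).$$
The last step bounds the integrand by $(su)^{-1/2}$, $s^{-1}$ and $\sqrt v\,s^{-3/2}$ on $(0,u)$, $(u,v)$ and $(v,\infty)$. Since $v/u=8D$, the result is at most $3+\ln D$.

(c) An iteration with $\alpha<f$ at least doubles $\det P$, and any other iteration ends its call. By AM–GM, $\det P_{\rm end}\le8^D\det P_0$. ∎

### B.3 Proof of Theorem 3.1

The first two claims follow from the construction and Lemma B.1(b). Assume $\mathcal E_{k,b}$, so that all $k$ sweeps are completed. Fix a sweep $j$ with weights $M^*_t$ from Lemma 2.2. For a test $\tau$, put
$$a^2=\sum_{t\in I_j}\|\tau(X_t)\|^2,\qquad U=\frac1\Lambda\sum_{t\in I_j}(w_jM_t^*-M_t)\otimes\tau(X_t).$$
Define $\tilde U$ in the same way, with $\tau_t$ in place of $\tau(X_t)$. Then $S_j(\tau)=S_{j-1}(\tau)+U-5a^2\mathrm{Id}$. Cauchy–Schwarz and Lemma B.1(b) give $\|U\|\le a$ and $\|\tilde U\|\le\frac12$.

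We claim that
$$e^{U-5a^2\mathrm{Id}}\preceq\mathrm{Id}+\tilde U.$$
If $a\le\frac12$, then $U=\tilde U$, and the claim follows from $e^{y-y^2}\le1+y$ for $|y|\le\frac12$. If $a>\frac12$, the left side has norm at most $e^{a-5a^2}\le e^{-3/4}<\frac12$, while the right side is at least $\frac12\mathrm{Id}$.

Apply Golden–Thompson, sum over $\tau$, and use the definition of $Z_t$:
$$\Phi_j\le\Phi_{j-1}\Big(1+w_j\sum_{t\in I_j}\langle M_t^*,Z_t\rangle-\sum_{t\in I_j}\langle M_t,Z_t\rangle\Big).$$
By Lemma B.1(a), the bracket is at most $1+\kappa/2$ when $w_j=1$, and at most $1-3\kappa$ when $w_j=0$. Since $\ln\Phi_0=\ell=k\kappa$,
$$\ln\Phi_k\le\kappa\big(k+W/2-3(k-W)\big)\le\tfrac32\ell.$$

The zero test gives $\Phi_k\ge1$, so $W\ge4k/7$. Also $\lambda_{\max}(S_k(\tau))\le\ln\Phi_k$ for every test. Applying this to $\tau$ and $-\tau$ proves (1). ∎

### B.4 The error of one correction

Write $\Xi=\sum_t\eta_tM_t$. The matrix $M_t$ is $\mathcal F_{t-1}$-measurable, and diagonalizing it shows that
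$$\log\mathbb E[e^{\lambda\eta_tM_t}\mid\mathcal F_{t-1}]\preceq\lambda^2\sigma^2M_t^2/2.$$
By Lieb's inequality, $\operatorname{tr}\exp\sum_{s\le t}(\lambda\eta_sM_s-\lambda^2\sigma^2M_s^2/2)$ is a supermartingale starting at $D$. Use $\|\sum_tM_t^2\|\le k\Lambda^2$, apply Markov's inequality for both signs of $\lambda$, and optimize. With probability at least $1-\delta/2$,
$$\|\Xi\|\le\sigma\Lambda\sqrt{2k\ln(4D/\delta)}.\tag{3}$$

Define the linear map $R(\Delta)=Wb^{-1/2}\mathcal H(\Delta)-\sum_t\langle X_t,\Delta\rangle M_t$. Before truncation, the error of $F(\Theta)$ equals $\frac{\sqrt b}W\big(\Xi-R(\Theta^*-\Theta)\big)_{\sf ht}$. So when $\mathcal E_{k,b}$ and (3) hold, every $\Theta$ satisfies
$$\|F(\Theta)-\Theta^*\|\le2\nu+\frac{4\sqrt b}k\|R(\Theta^*-\Theta)\|,\tag{4}$$
with $\nu$ as in Theorem 3.3.

### B.5 Proof of Theorem 3.2

**The pilot.** Apply the scalar exponential supermartingale with $\lambda=\pm1/(2\sigma^2)$ and take a union bound. With probability at least $1-\delta/2$, every $\Delta\in\mathcal N-\Theta^*$ satisfies
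$$\Big|\sum_t\eta_t\langle X_t,\Delta\rangle\Big|\le\tfrac14\|\Delta\|_{[n]}^2+2\sigma^2m.$$
The excess squared loss of $\Theta^*+\Delta$ then lies between $\frac12\|\Delta\|_{[n]}^2-4\sigma^2m$ and $\frac32\|\Delta\|_{[n]}^2+4\sigma^2m$.

Let $\Theta^\circ\in\mathcal N$ be nearest to $\Theta^*$ in nuclear norm, so that $\|\Theta^\circ-\Theta^*\|_{[n]}\le\sigma$. Comparing $\Theta_0$ with $\Theta^\circ$ gives
$$\|\Theta_0-\Theta^*\|_{[n]}^2\le3\sigma^2+16\sigma^2m\le19\sigma^2m.$$
Summing the last claim of Lemma 2.2 over the sweeps gives $k\|\Delta\|^2\le b\|\Delta\|_{[n]}^2$. This proves the first bound.

**The correction.** The difference $\Theta^\circ-\Theta_0$ defines one of the tests, and $\|\Theta^\circ-\Theta_0\|_{[n]}^2\le40\sigma^2m$. Also $\ell\le2m$. Thus (1) yields
$$\|R(\Theta^\circ-\Theta_0)\|\le203\,\Lambda\sigma m.$$
For the remainder $\Delta=\Theta^*-\Theta^\circ$, the bound $\|U\|\le a$ from B.3, which holds for any test, gives
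$$\|R(\Delta)\|\le\Lambda\sum_j\|\Delta\|_{I_j}\le\Lambda\sigma\sqrt k.$$
Substituting both into (4) proves the second bound. ∎

### B.6 Proof of Theorem 3.3

The test $\sqrt{\ell/n}\,\mathcal H$ has energy at most $\ell$. So (1) gives
$$\Big\|WJ_{\mathcal H}-\sum_tM_t\otimes\mathcal H(X_t)\Big\|\le6.5\,\Lambda\sqrt{\ell n}.$$
For unit vectors $u,v$, let $z=(u;v)/\sqrt2$. Then $z^\top\mathcal H(X)z=\langle X,uv^\top\rangle$, so compressing the matrix above by $\mathrm{Id}\otimes z$ gives $R(uv^\top)$. By the SVD,
$$\|R(\Delta)\|\le6.5\,\Lambda\sqrt{\ell n}\,\|\Delta\|_*\quad\text{for all }\Delta.$$
For $\Theta$ of rank at most $r$, inequality (4) becomes
$$\|F(\Theta)-\Theta^*\|\le2\nu+52\,r\Lambda\sqrt{\ell\bar B/k}\;\|\Theta-\Theta^*\|\le2\nu+\tfrac12\|\Theta-\Theta^*\|,$$
where we used $\ell\le2\Lambda$ and the assumption on $k$. After $i$ iterations the error is at most $4\nu+2^{-i}S_*$. The operation count follows from Lemma B.1(c). ∎

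### B.7 Proof of Corollary 4.1

Apply Theorem 3.3 at each update, with $n=kL$ and failure probability $\delta/T$. The first $k_0L$ rounds cost at most $2S_*$ each. By (2), the rounds in $(kL,2kL]$ cost at most $20r\nu kL=\tilde O(\sigma rL\sqrt{bk})$ in total. Sum this over the geometric sequence of values $k\le T/L$. ∎

## C Proofs of the lower bounds

### C.1 Normalization

It suffices to work with unit noise, a convenient level $b_0$, and measurements of any bounded norm, which we call *probes*. Multiplying the probes by $\sqrt{b_0/b}$, the noise by $\sigma$, and the parameter by $\sigma\sqrt{b/b_0}$ gives the general case.

A probe $A$ with $\|A\|^2\le N$ is implemented by $N$ pulls of $A/\sqrt N$. These pulls have the same Gram matrix as the probe. The normalized sum of their responses is the response to the probe, and what remains is independent pure noise. Unused rounds are filled with the zero arm.

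To bound $B$, we use the Gauss–Markov theorem. For a fixed design, $\operatorname{tr}V^{-1}$ is at most the total variance of any linear unbiased estimator of the parameter.

### C.2 The construction

By transposition, assume $d_1=d$. Set
$$p=\lfloor r(d-1)/2\rfloor\ge rd/4,\qquad h=\lceil2k/p\rceil,\qquad K=ph,\qquad\beta=\frac1{4h},\qquad\varepsilon=\frac1{20dp}.$$

**Hypotheses.** Let $E_0=e_1e_1^\top$. Choose $p$ disjoint pairs of entries in rows $2,\dots,d$ and columns $1,\dots,r$. Draw a uniform sign $\omega$ and put $\Theta^*_{11}=\omega\beta$. Give each pair the value $\varepsilon\mu$, with an independent $\mu\sim N(0,\beta\,\mathrm{Id}_2)$ for each pair. All other entries are zero, so $\operatorname{rank}\Theta^*\le r$.

**Policy.** The policy treats the pairs one after another and spends $h$ blocks on each. For the current pair and $s\in\mathbb R^2$, let $A(s)$ equal $s/\varepsilon$ on that pair and zero elsewhere. Thus $\langle A(s),\Theta^*\rangle=\langle s,\mu\rangle$.

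The policy keeps a state $(\hat\mu,\zeta,\Sigma)$, reset to $(0,0,\beta\,\mathrm{Id}_2)$ for each pair. To *update with $(a,y)$* means
$$\hat\mu\leftarrow\hat\mu+\frac{\Sigma a\,(y-\langle a,\hat\mu\rangle)}{1+a^\top\Sigma a},\qquad\Sigma\leftarrow(\Sigma^{-1}+aa^\top)^{-1}.$$
One block has four steps.

1. Choose a unit vector $s\perp\zeta$ by a fixed rule. Probe $A(s)$, observe $y$, and update with $(s,y)$.
2. Draw a private $\chi\sim N(0,1)$ and put
$$g=\omega\beta\,s^\top\Sigma^{-1}(\mu-\hat\mu-\omega\zeta)+\sqrt{1-\beta^2s^\top\Sigma^{-1}s}\;\chi.$$
Set $\zeta\leftarrow\zeta+\beta gs$ and $\Sigma\leftarrow\Sigma-\beta^2ss^\top$.
3. Probe $(gE_0-A(s))/\sqrt{1+g^2}$, observe $y'$, and update with $(-s/\sqrt{1+g^2},\,y')$.
4. Probe $dE$ for every matrix unit $E\ne E_0$. The policy ignores these responses.

For each fixed $\Theta^*$, this is an ordinary randomized adaptive policy in which $\omega$ and the vectors $\mu$ are constants.

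Step 2 is well defined. If $\Sigma\succeq\lambda\,\mathrm{Id}$ with $0<\lambda\le\beta$, then after an update $\lambda_{\min}(\Sigma)\ge\lambda/(1+\lambda)\ge\lambda-\beta^2$. Step 2 also lowers $\lambda_{\min}$ by at most $\beta^2$. So throughout,
$$\lambda_{\min}(\Sigma)\ge\beta-3h\beta^2=\beta/4\ge\beta^2.$$

### C.3 Proof of Theorem 5.1

**Step 1: Steps 1–3 of the policy carry no information on $\omega$.** Call the sequence of values $(y,g,y')$ the *transcript*. The state and all probes are functions of the transcript, and these functions do not involve $\omega$.

We show by induction that, given $\omega$ and the transcript so far,
$$\xi:=\mu-\hat\mu-\omega\zeta\sim N(0,\Sigma),$$
and that the law of the next value does not depend on $\omega$. The displayed statement holds when a new pair starts, by independence of the pairs.

- In step 1 we have $\langle s,\zeta\rangle=0$, so $y=\langle s,\hat\mu+\xi\rangle+\eta$. Its law does not involve $\omega$. The update is Gaussian conditioning on $y$, so it preserves the displayed statement.
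- In step 2, $g$ is standard normal and jointly Gaussian with $\xi$, with $\operatorname{Cov}(\xi,g)=\omega\beta s$. Hence $\xi\mid g\sim N(\omega\beta gs,\Sigma-\beta^2ss^\top)$, which matches the new state.
- In step 3 we have $\langle s,\zeta\rangle=\beta g$. Therefore
$$y'=\frac{g\omega\beta-\langle s,\mu\rangle}{\sqrt{1+g^2}}+\eta=-\frac{\langle s,\hat\mu+\xi\rangle}{\sqrt{1+g^2}}+\eta,$$
and the argument for step 1 applies.

Thus the transcript has the same law for both signs, and the $K$ values of $g$ are i.i.d. standard normal.

**Step 2: The other responses carry little information.** Given $\Theta^*$ and the transcript, the responses in step 4 are independent unit-variance Gaussians. Their expected KL divergence from pure noise is
$$\tfrac12Kd^2\varepsilon^2\cdot2p\beta=\tfrac1{1600}.$$
By Pinsker's inequality, replacing them by pure noise changes the law of the log by at most $0.02$ in total variation. The laws of the log under the two signs are therefore within $0.04$. Consequently, every estimator has $|\hat\Theta_{11}-\Theta^*_{11}|\ge\beta$ with probability at least $0.48$.

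**Step 3: The log contains $k$ sweeps.** Regard one block as a fixed design. Step 4 estimates all entries but the first with total variance at most $1$. The combination $(y+\sqrt{1+g^2}\,y')/g$ estimates the first entry with variance $1+2/g^2$.

Call the block *good* if $|g|\ge1/20$. A good block has $\operatorname{tr}V^{-1}\le802$. By averaging estimators, an interval containing $a$ good blocks has $B\le802/a$.

A block is bad with probability at most $0.04$. By Markov's inequality, at least $K/2$ blocks are good with probability at least $0.92$. Since $K\ge2k$, they can then be split among $k$ disjoint intervals with at least $\lfloor K/(2k)\rfloor\ge K/(4k)$ good blocks each. So $\mathcal E_{k,b_0}$ holds with $b_0=3208\,k/K$.

**Step 4: Concluding the lower bound.** The absolute values of the nuisance entries have expected sum at most $2p\varepsilon\sqrt\beta\le1/60$. Hence $\|\Theta^*\|_*\le1$ with probability at least $0.97$.

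Together with Steps 2 and 3, all three events hold with probability at least $0.37$. So for some fixed $\Theta^*$ with $\|\Theta^*\|_*\le1$, with probability at least $1/3$, the event $\mathcal E_{k,b_0}$ holds and the error is at least
$$\beta=\frac1{4\sqrt{3208}}\sqrt{\frac{b_0}k}\sqrt{\frac ph}\ \ge\ \frac1{227}\sqrt{\frac{b_0}k}\,\frac p{\sqrt{p+2k}}\ \ge\ c\sqrt{\frac{b_0}k}\,\frac{rd}{\sqrt{k+rd}}.$$

For the other term, use $k$ identical blocks that probe $E_0$ and each $dE$ with $E\ne E_0$. Here $b_0=2$. The parameters $\pm E_0/(4\sqrt k)$ give laws with KL divergence $1/8$, hence total variation at most $1/4$. One of them forces error at least $1/(4\sqrt k)$ with probability at least $3/8$.

Take whichever construction gives the larger bound. In both, $d^{-2}\le b_0\le1604$, there are $O(kd^4)$ probes, and each has norm $O(d^3)$. The rescaling in C.1 therefore meets the stated conditions on $S_*$ and $n$. ∎

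### C.4 Proof of Proposition 3.4

Let $p=d^2-1$, and let $E_1,\dots,E_p$ be the matrix units other than $E_0$. Each of $k$ blocks probes every $\sqrt p\,E_i$, and also $E_0+\sum_is_iE_i$. In the first $k/2$ blocks, $s=0$. Afterwards, $s_i$ is the sign of the sum of the first-half responses to $\sqrt p\,E_i$. Every block has $\operatorname{tr}V^{-1}\le3=b_0$.

Let $\bar y_1,\bar y_2$ be the mean responses to the last probe in the two halves. Let $\bar\mu_i$ be the mean response to $\sqrt p\,E_i$ over all blocks, divided by $\sqrt p$. The normal equations give
$$(\hat\Theta_{\rm OLS})_{11}=\tfrac35\bar y_1+\tfrac25\big(\bar y_2-\langle s,\bar\mu\rangle\big).$$
At $\Theta^*=0$ we have $\mathbb E\bar y_1=\mathbb E\bar y_2=0$ and $\mathbb E\langle s,\bar\mu\rangle=\sqrt{p/(\pi k)}$. Hence
$$\mathbb E\|\hat\Theta_{\rm OLS}\|\ge\frac25\sqrt{\frac p{\pi k}}\ge\frac d{10}\sqrt{\frac{b_0}k}.$$
The rescaling in C.1 completes the proof. ∎
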